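# Sharp Approximation Thresholds for Pricing in Coupled-Activity Network Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the pricing problem of Parasnis and Amin, in which a planner raises the prices of sustainable goods to maximize welfare in a two-activity network game, subject to price caps and a tolerance on aggregate unsustainable effort. We keep their basic assumptions: network effects lie below the stability threshold, the cross-activity effect $\mu$ is weaker than the intra-activity effect $\delta$, and pre-intervention efforts are positive.

Fix the substitutability $\beta\in(0,1)$ and the ratio $\mu/\delta$, and let the network, $\delta$ and the prices be part of the input. We determine the best constant approximation ratio achievable in polynomial time. If $\mu<\beta\delta$, maximal premiums achieve a fraction $(1+\beta)/2$ of the optimal welfare, and achieving any larger constant is NP-hard. If $\mu=\beta\delta$, maximal premiums are optimal. If $\mu>\beta\delta$, achieving any positive constant is NP-hard.

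When $\mu\le\beta\delta$ and the non-negativity constraints on effort never bind, linearly many minimum cuts give an optimal lottery over policies for every feasible tolerance. They also give a deterministic policy with ratio $\sqrt{(1+\beta)/2}$. Finally, we give a necessary and sufficient condition for premiums to be able to reduce unsustainable effort.

## 1 Introduction

Sustainability premiums are meant to move the producers of commodities such as palm oil away from clearing protected forest. Their effect is hard to predict, because producers benefit from their neighbors' efforts in both legal and illegal cultivation. Parasnis and Amin [1] model this situation with the coupled-activity network game of Chen, Zenou and Zhou [2]. Their planner chooses prices that maximize equilibrium welfare while keeping aggregate unsustainable effort within a tolerance.

Their central result on this problem [1, Theorem 4] identifies the optimal policy in two cases. If a certain vector inequality holds in every coordinate, the highest prices are optimal. If it fails in every coordinate and the current prices are feasible, the current prices are optimal. Their companion results treat penalties that are sufficiently large [1, Theorem 6] and prices that are uniform on each connected component [1, Theorem 8]. Two issues remain.

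1. ***Mixed instances:*** The inequality may hold for some agents and fail for others, or the tolerance may exclude the policy with the highest welfare. For such instances with agent-specific prices, [1] gives no polynomial-time welfare guarantee.
2. ***Corner equilibria:*** A successful premium drives some agents' unsustainable effort to zero. Theorems 4 and 8 of [1] assume price caps low enough that the constraint of non-negative effort never binds.

Without these restrictions, welfare is a piecewise quadratic function of prices with possibly exponentially many pieces. Lower bounds pose a separate challenge. The NP-hardness mentioned in [1] is that of general non-convex quadratic programming, whereas a reduction to this problem must use an unweighted graph with a single pair of interaction parameters.

We handle corners by eliminating sustainable effort from the equilibrium conditions, which leaves a complementarity problem with a least element. For the matching lower bound we build an almost unstable clique that amplifies small premiums. The amplification stops when one of its members reaches a corner.

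### Our Contributions

All results hold under Assumptions 1–3 of Section 2, which are taken from [1].

1. ***Exact approximation threshold:*** For fixed $\beta$ and $\mu/\delta$, and unless P = NP, the best constant ratio achievable in polynomial time is $(1+\beta)/2$, $1$ or $0$, according as $\mu<\beta\delta$, $\mu=\beta\delta$ or $\mu>\beta\delta$. This is our main result (Theorem 3).
2. ***A sharp guarantee on every network:*** For $\mu\le\beta\delta$, we find the exact worst-case welfare ratio $\Gamma$ of maximal premiums on each connected network (Theorem 2). Corner equilibria are allowed.
3. ***Optimal policies from minimum cuts:*** For $\mu\le\beta\delta$ and in the absence of binding corners, we compute a chain of policies, each optimal for its own tolerance. Mixing adjacent ones gives an optimal lottery, with or without penalties. Without penalties, the chain also gives a deterministic policy with ratio $\sqrt\Gamma$ (Theorem 4).
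4. ***An exact feasibility criterion:*** We close the gap between the conditions of [1, Theorem 1] under which premiums can or cannot reduce unsustainable effort (Theorem 1).

*Notation:* We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors or matrices are entry-wise. Subscripts such as $v_T$, $A_T$ and $A_{TS}$ denote restrictions to index sets. The proofs follow the references.

## 2 Intervention Design Problem

There are $n$ agents on a simple undirected graph with adjacency matrix $G=(g_{ij})$, spectral radius $\rho$ and minimum degree $d_{\min}$. Agent $i$ chooses a sustainable effort $x_i^A\ge0$ and an unsustainable effort $x_i^B\ge0$. Under the *policy* $\pi=(p^A,p^B)$, the agent's utility is

$$
\begin{aligned}
u_i={}&p_i^Ax_i^A+p_i^Bx_i^B-\tfrac12(x_i^A)^2-\tfrac12(x_i^B)^2-\beta x_i^Ax_i^B\\
&+\sum_j g_{ij}\Big[\delta\,(x_i^Ax_j^A+x_i^Bx_j^B)+\mu\,(x_i^Ax_j^B+x_i^Bx_j^A)\Big],
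\end{aligned}
$$

where $\beta\in(0,1)$. Let $(p^{A0},p^{B0})$ be the pre-intervention prices, and put $\delta^\pm=(\delta\pm\mu)/(1\pm\beta)$.

**Assumption 1.** $\max\{\delta^+,\delta^-\}\,\rho<1$.

**Assumption 2.** $0<\mu<\delta$.

**Assumption 3.** The pre-intervention equilibrium $(x^{A0},x^{B0})$ is positive.

Note that $\mu\le\beta\delta$ is equivalent to $\delta^+\le\delta^-$. Since $\delta$ is a convex combination of $\delta^+$ and $\delta^-$, we also have $\delta\rho<1$. Hence the matrices

$$
M^\pm=\big((1\pm\beta)I-(\delta\pm\mu)G\big)^{-1},\qquad M=(I-\delta G)^{-1}
$$

exist and are non-negative, by their Neumann series. We write $\sigma=x^A+x^B$ and $\Delta=x^A-x^B$.

**Lemma 1.** *Under Assumptions 1 and 2, every policy induces a unique Nash equilibrium. At this equilibrium,*

$$
u_i=\tfrac12(x_i^A)^2+\tfrac12(x_i^B)^2+\beta x_i^Ax_i^B=\tfrac14\big[(1+\beta)\sigma_i^2+(1-\beta)\Delta_i^2\big]. \tag{1}
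$$

Let $\phi(\pi)=\sum_i u_i$ be the equilibrium welfare and $X(\pi)=\mathbf 1^\top x^B$ the aggregate unsustainable effort. Given budgets $b\ge0$ and maximum penalties $\bar z\ge0$, a policy is *admissible* if

$$
p^A=p^{A0}+y,\qquad p^B=p^{B0}-z,\qquad 0\le z\le\bar z,\qquad 0\le y\le b+z .
$$

It is *feasible* if also $X(\pi)\le\tau$, where $\tau\ge0$ is the tolerance. The two problems of [1] are as follows.

- $\boldsymbol P_{\mathrm R}$ (redistribution): maximize $\phi$ over the feasible policies.
- $\boldsymbol P$ (premiums only): the special case $\bar z=0$, with price caps $p^{\max}=p^{A0}+b$.

We denote the optimal value by OPT. The *maximal policy* $\pi^{\max}$ has $z=\bar z$ and $y=b+\bar z$. A *$c$-approximation* is a feasible policy with welfare at least $c\cdot\mathrm{OPT}$. We write $\pi\preceq\pi'$ if $p^A\le p^{A\prime}$ and $p^B\ge p^{B\prime}$.

### Related Works

***Interventions in network games:*** The closest work is [1], described above. Targeting in linear-quadratic games goes back to [3]. Welfare maximization under a quadratic budget is studied in [4] for one activity and in [5] for several. The recent work [6] learns non-discriminatory prices for a regularized, concave objective. Monopoly pricing with two price levels is related to maximum cut in [7]. The problems in [3]–[7] do not place a tolerance on one of the activities.

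***Constrained equilibria:*** Potential functions and variational inequalities are standard tools for network games with corners [8, 9]. Identity (1) appears in [2] and in the proof of [1, Theorem 6]. The sign patterns of the matrices $F$ and $K$ below were observed in [1] for $\mu<\beta\delta$. We combine them with the classical least-element argument [10].

***Minimum cuts and hardness of approximation:*** The computation in Theorem 4 applies the cut representation of [11], the monotonicity argument of [12] and the parametric search of [13]. Similar Lagrangian bounds are known for supermodular knapsack problems [14]. Our reductions start from hypergraph vertex cover [15] and Label Cover [16, 17]. The second uses the conflict graph of [18] and is in the spirit of the hardness of quadratic programming in [19].

## 3 Essential Feasibility of Interventions

Following [1], call $\boldsymbol P$ *essentially feasible* if some admissible policy has $X(\pi)<\mathbf 1^\top x^{B0}$. Let $b_\Delta=(M^--M^+)\mathbf 1$ be the centrality vector of [1], and define

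$$
F=(\beta I-\mu G)M,\qquad K=I-\delta G-(\beta I-\mu G)F .
$$

**Theorem 1.** *Under Assumptions 1–3, the following hold for $\boldsymbol P$.*

*(i) It is essentially feasible if and only if some agent $i$ has $b_i>0$ and $(b_\Delta)_i>0$.*

*(ii) It is essentially infeasible if $\mu d_{\min}\ge\beta$. It is essentially feasible if $\mu\rho<\beta$ and $b>0$.*

*(iii) The smallest attainable value of $X$, and a policy attaining it, are given by the linear program*

$$
\min\{\mathbf 1^\top w:\ w\ge0,\ \ Kw+Fp^A\ge p^{B0},\ \ p^{A0}\le p^A\le p^{\max}\}.
$$

Theorem 1 of [1] gives essential feasibility when $\mu<\beta\delta$, and essential infeasibility when $\mu>\max\{2\beta\delta/(1+\beta^2),\,\beta/d_{\min}\}$. Since $\delta\rho<1$, part (ii) weakens both hypotheses. On regular networks with positive budgets, its two conditions cover all cases. By part (iii), a feasible policy can be found in polynomial time whenever one exists, so the hardness results below are due to the welfare objective.

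## 4 Optimal Policies

We first bound the loss from using the maximal policy. For $\mu\le\beta\delta$, define

$$
\chi=\frac{(\beta\delta-\mu)\rho}{1-\delta\rho},\qquad \Gamma=\frac{1-\beta^2}{1-\beta^2+\chi^2}.
$$

The condition $\delta^-\rho<1$ is equivalent to $\chi<1-\beta$. Therefore $(1+\beta)/2<\Gamma\le1$.

**Theorem 2.** *Suppose Assumptions 1–3 hold, $\mu\le\beta\delta$, and a feasible policy exists.*

*(i) In both $\boldsymbol P$ and $\boldsymbol P_{\mathrm R}$, the policy $\pi^{\max}$ is feasible. It gives each agent at least $(1+\beta)/2$ times the utility that the agent receives under any admissible policy.*

*(ii) In $\boldsymbol P$, we have $\phi(\pi^{\max})\ge\Gamma\cdot\mathrm{OPT}$.*

*(iii) For every connected network and all such $\beta,\delta,\mu$, the infimum of $\phi(\pi^{\max})/\mathrm{OPT}$ over these instances of $\boldsymbol P$ equals $\Gamma$.*

For example, the case study in [1] uses $\beta=0.2$, $\delta=0.1$ and $\mu=0.01$. With these values, maximal premiums achieve more than $98.9\%$ of the optimum on every network with $\rho\le5$.

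The maximal policy ignores the network, so one might expect an algorithm that uses the network to beat $(1+\beta)/2$. Our main result shows that in the worst case no efficient algorithm does, unless P = NP.

**Theorem 3.** *Fix rational $\beta,\kappa\in(0,1)$. Consider the feasible instances of $\boldsymbol P$ with rational data, positive prices and $\mu=\kappa\delta$ that satisfy Assumptions 1–3. The network, $\delta$, the prices, the budgets and $\tau$ form the input.*

*(i) If $\kappa<\beta$, then $\pi^{\max}$ is a $\frac{1+\beta}2$-approximation, and finding a $c$-approximation is NP-hard for every constant $c>\frac{1+\beta}2$.*

*(ii) If $\kappa=\beta$, then $\pi^{\max}$ is optimal.*

*(iii) If $\kappa>\beta$, then finding a $c$-approximation is NP-hard for every constant $c>0$.*

*Both hardness statements persist if the algorithm may exceed $\tau$ by any fixed factor. Statements (i) and (iii) also hold for $\boldsymbol P_{\mathrm R}$.*

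Identity (1) explains the constant. For a given total effort, an agent who splits it evenly earns $(1+\beta)/2$ times as much as one who specializes. In the hard instances for (i), the tolerance forces the planner to pay premiums on a vertex cover of a hypergraph. Any premium large enough to help moves a large clique from specialization to an even split, and larger premiums leave it there. Preserving welfare therefore requires finding a small cover.

In (iii), a premium can draw a neighbor who had abandoned the unsustainable activity back into it. The tolerance then encodes arbitrary packing constraints. Thus the boundary $\mu=\beta\delta$, which [1] identified in connection with feasibility, is also the boundary for constant-factor welfare guarantees.

**Remark 1.** In both reductions $\delta$ shrinks as the network grows, and the networks in (i) nearly violate Assumption 1. By Theorem 2(ii), the latter is unavoidable for ratios near $(1+\beta)/2$. We make no claim that these thresholds are tight for planar or bounded-degree networks.

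## 5 Interior Equilibria and Regionally Uniform Pricing

Both reductions rely on corner equilibria, and more is possible without them. For $\mu\le\beta\delta$, call an instance *interior* if

$$
(M^++M^-)p^B\ge(M^--M^+)p^A\quad\text{at }\pi=\pi^{\max}.
$$

For $\boldsymbol P$, this follows from the hypothesis $p^{\max}\le p^{\lim}:=(M^--M^+)^{-1}(M^++M^-)p^{B0}$ of [1, Theorems 4 and 8], because $M^-\ge M^+$.

A *lottery* is a distribution over admissible policies, drawn before the agents act. It is feasible if $\mathbb E X\le\tau$. Let $U(\tau)\ge\mathrm{OPT}$ be the supremum of $\mathbb E\phi$ over feasible lotteries.

**Theorem 4.** *Suppose Assumptions 1–3 hold, $\mu\le\beta\delta$, and the instance of $\boldsymbol P$ or $\boldsymbol P_{\mathrm R}$ is interior. Using $O(n)$ minimum cuts on $O(n)$ nodes, one can compute admissible policies*

$$
\pi^{(0)}\preceq\pi^{(1)}\preceq\dots\preceq\pi^{(L)}=\pi^{\max},\qquad L\le3n,
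$$

*which do not depend on $\tau$. The values $\tau_\ell=X(\pi^{(\ell)})$ strictly decrease, the problem is feasible exactly when $\tau\ge\tau_L$, and the following hold.*

*(i) If $\tau\ge\tau_0$, then $\pi^{(0)}$ is optimal. If $\tau=\tau_\ell$, then $\pi^{(\ell)}$ is optimal. In both cases $\mathrm{OPT}=U(\tau)$.*

*(ii) If $\tau=(1-h)\tau_{\ell-1}+h\tau_\ell$ with $h\in[0,1]$, then choosing $\pi^{(\ell)}$ with probability $h$ and $\pi^{(\ell-1)}$ otherwise is an optimal lottery.*

*(iii) For $\boldsymbol P$ and $\tau$ as in (ii), the policies $\pi^{(\ell)}$ and $(1-h)\pi^{(\ell-1)}+h\pi^{(\ell)}$ are feasible. The better one has welfare at least*

$$
\sqrt\Gamma\;U(\tau)\ \ge\ \sqrt{(1+\beta)/2}\;\mathrm{OPT}.
$$

*For $\boldsymbol P$, the same statements hold if $p^A$ must be uniform on each cell of a given partition of the agents, provided $p^{A0}$ and $b$ are uniform on the cells.*

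Both cases of [1, Theorem 4] exhibit a feasible vertex of the price box that maximizes welfare over the whole box. Part (i) solves every interior instance that has such a vertex, since $\pi^{(0)}$ is the largest welfare-maximizing vertex.

Theorem 8 of [1] solves a relaxation when the cells are the connected components, so that welfare is separable. Part (ii) needs no separability, and part (iii) bounds the gap between the relaxation and the true optimum. The next result explains why we do not obtain an optimal deterministic policy for every tolerance.

**Proposition 5.** *Fix rational $\beta,\delta,\mu$ with $0<\mu<\beta\delta$ and $\delta^-<1$. Solving $\boldsymbol P$ exactly is NP-hard on interior instances that satisfy Assumptions 1–3, even if $G$ is a perfect matching.*

## 6 Conclusion

Under Assumptions 1–3, and for fixed $\beta$ and $\mu/\delta$, we have determined the approximation threshold of the premium design problem of [1] over general networks. When $\mu\le\beta\delta$, maximal premiums attain it. On interior instances, minimum cuts give optimal lotteries and raise the guarantee from $\Gamma$ to $\sqrt\Gamma$. We have not determined the threshold within the interior class, or the threshold of $\boldsymbol P_{\mathrm R}$ on the boundary $\mu=\beta\delta$.

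## 7 Proof of Lemma 1

Write $x=(x^A,x^B)$ and

$$
\mathcal H=\begin{pmatrix}I-\delta G&\beta I-\mu G\\ \beta I-\mu G&I-\delta G\end{pmatrix},\qquad \Phi(x)=\pi^\top x-\tfrac12x^\top\mathcal Hx .
$$

The matrix $\mathcal H$ is orthogonally similar to $\operatorname{diag}\big((M^+)^{-1},(M^-)^{-1}\big)$, so it is positive definite. In agent $i$'s own efforts, $u_i$ is concave and has the same gradient as $\Phi$. The equilibria are therefore the Karush–Kuhn–Tucker points of the strongly concave function $\Phi$ on the non-negative orthant. There is exactly one such point.

Multiply agent $i$'s two first-order conditions by the corresponding efforts and add them. By complementary slackness, the terms of $u_i$ that are linear in the agent's own efforts sum to $(x_i^A)^2+(x_i^B)^2+2\beta x_i^Ax_i^B$. This gives (1). ∎

## 8 Proof of Theorem 1

Substituting $\beta I-\mu G=\beta(I-\delta G)+(\beta\delta-\mu)G$ into the definitions gives

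$$
F=\beta I+(\beta\delta-\mu)GM, \tag{2}
$$

$$
K=(1-\beta^2)I-\big[(1+\beta^2)\delta-2\beta\mu\big]G-(\beta\delta-\mu)^2G^2M .
$$

The bracket is positive because $\mu<\delta$, so $K$ has non-positive off-diagonal entries. As a Schur complement of $\mathcal H$, it is symmetric and positive definite. Thus $K$ is a Stieltjes matrix, and each of its principal submatrices has a non-negative inverse.

**Lemma 2.** *Suppose Assumptions 1–3 hold and $\pi$ is admissible. Suppose also that $\mu\le\beta\delta$ or $p^B=p^{B0}$. Then $x^B$ is the least element of*

$$
\{w\ge0:\ Kw\ge p^B-Fp^A\}, \tag{3}
$$

*and $x^A=Mp^A-Fx^B\ge x^{A0}$. The vector $\lambda=Kx^B-p^B+Fp^A\ge0$ satisfies $\lambda_ix_i^B=0$ for all $i$, and*

$$
\mathcal Hx=(p^A,\,p^B+\lambda),\qquad \sigma=M^+(p^A+p^B+\lambda),\qquad \Delta=M^-(p^A-p^B-\lambda). \tag{4}
$$

**Proof.** Let $x$ maximize $\Phi$ subject only to $x^B\ge0$, with multiplier $\lambda$. The optimality conditions give complementarity and all the stated equations.

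Let $T=\{i:x_i^B>0\}$ and $S=[n]\setminus T$. For any $w$ in (3) we have $(K(w-x^B))_T\ge0$, and so

$$
K_T(w-x^B)_T\ge-K_{TS}w_S\ge0 .
$$

Hence $w\ge x^B$, and $x^B$ is the least element of (3). At the pre-intervention prices, the maximizer is $(x^{A0},x^{B0})$ and $\lambda=0$, by Assumption 3.

It remains to show that $x^A\ge x^{A0}$, for then $x$ is non-negative and is the equilibrium. If $\mu\le\beta\delta$, then $F\ge0$ by (2). Thus $x^{B0}$ belongs to (3), which gives $x^B\le x^{B0}$ and then $x^A\ge x^{A0}$.

Now suppose $p^B=p^{B0}$. Let $s$ and $t$ be the changes in $\sigma$ and $\Delta$ from their pre-intervention values. By (4),

$$
s=\frac{y+\lambda}{1+\beta}+\delta^+Gs,\qquad t=\frac{y-\lambda}{1-\beta}+\delta^-Gt,\qquad x^B=x^{B0}-\frac{t-s}2 . \tag{5}
$$

Thus $s=M^+(y+\lambda)\ge0$ and $t_S=s_S+2x_S^{B0}\ge0$. On $T$ we have

$$
(I-\delta^-G_T)\,t_T=\frac{y_T}{1-\beta}+\delta^-G_{TS}t_S\ge0,
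$$

so $t_T\ge0$. Therefore $x^A-x^{A0}=(s+t)/2\ge0$. ∎

**Proof of Theorem 1.** (i) By (4),

$$
X(\pi)-\mathbf 1^\top x^{B0}=-\tfrac12b_\Delta^\top y+\tfrac12\mathbf 1^\top(M^++M^-)\lambda\ \ge\ -\tfrac12b_\Delta^\top y .
$$

If no agent has both $b_i>0$ and $(b_\Delta)_i>0$, the right side is non-negative for every admissible $y$. If such an agent exists, give that agent alone a small premium. Efforts stay positive, so $\lambda=0$ and $X$ decreases.

(ii) Since $M^--M^+=2M^+M^-(\beta I-\mu G)$, we have $b_\Delta=2M^+M^-(\beta\mathbf 1-\mu G\mathbf 1)$. This vector is non-positive when $\mu d_{\min}\ge\beta$. If $v\ge0$ is a Perron vector of $G$, then $v^\top b_\Delta$ is a positive multiple of $\beta-\mu\rho$. So $b_\Delta$ has a positive entry when $\mu\rho<\beta$. Both claims now follow from (i).

(iii) This follows from the least-element property in Lemma 2. ∎

## 9 Proof of Theorem 2

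In this section Assumptions 1–3 hold and $\mu\le\beta\delta$. Primes mark quantities associated with $\pi'$.

**Lemma 3.** *If $\pi\preceq\pi'$ are admissible, then $x^{B\prime}\le x^B$, $\lambda'\ge\lambda$ and $x^{A\prime}-x^A\ge p^{A\prime}-p^A$. If also $p^{A\prime}+p^{B\prime}\ge p^A+p^B$, then $\sigma'\ge\sigma$.*

**Proof.** Since $F\ge0$, passing from $\pi$ to $\pi'$ enlarges the set (3), so $x^{B\prime}\le x^B$. The bound on $x^{A\prime}$ follows from Lemma 2 and $M\ge I$.

If $\lambda_i=0$, then $\lambda_i'\ge\lambda_i$ trivially. If $\lambda_i>0$, then $x_i^B=x_i^{B\prime}=0$, and

$$
\lambda_i'-\lambda_i\ge\sum_{j\ne i}K_{ij}(x_j^{B\prime}-x_j^B)\ge0 .
$$

The last claim follows from (4). ∎

For $x\in\mathbb R^{2n}$, let $W(x)=\frac12\|x^A\|^2+\frac12\|x^B\|^2+\beta(x^A)^\top x^B$. By (1), $W$ equals welfare at any equilibrium.

**Lemma 4.** *Let $\pi\preceq\pi'$ be admissible for $\boldsymbol P$, with equilibria $x$ and $x'$. Then $W(x+h(x'-x))\ge\Gamma\,W(x)$ for all $h\ge0$.*

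**Proof.** Put $\alpha=x^{A\prime}-x^A$ and $r=x^B-x^{B\prime}$. Lemma 3 gives $\alpha\ge r\ge0$. By (4) and Lemma 3,

$$
(\beta I-\mu G)\alpha-(I-\delta G)r=\lambda'-\lambda\ge0 .
$$

Multiplying by $M$ and using (2) gives $r-\beta\alpha\le(\beta\delta-\mu)GM\alpha$. The matrix on the right is non-negative and has spectral norm $\chi$. Hence the positive part $w$ of $r-\beta\alpha$ satisfies $\|w\|\le\chi\|\alpha\|$. Expanding $W$, we get

$$
\begin{aligned}
W(x+h(x'-x))-W(x)={}&h\big[(x^A)^\top(\alpha-\beta r)-(x^B)^\top(r-\beta\alpha)\big]\\
&+\tfrac{h^2}2\big[(1-\beta^2)\|\alpha\|^2+\|r-\beta\alpha\|^2\big].
\end{aligned}
$$

If $\chi=0$, then $w=0$ and this is non-negative. Otherwise $1+(1-\beta^2)/\chi^2=1/(1-\Gamma)$, and the expression is at least

$$
-h\|x^B\|\|w\|+\frac{h^2\|w\|^2}{2(1-\Gamma)}\ \ge\ -\frac{1-\Gamma}2\|x^B\|^2\ \ge\ -(1-\Gamma)W(x).
$$

The last step uses $x\ge0$. ∎

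**Proof of Theorem 2.** (i) Every admissible $\pi$ satisfies $\pi\preceq\pi^{\max}$, and $\pi^{\max}$ maximizes every entry of $p^A+p^B$. By Lemma 3, $\pi^{\max}$ minimizes $X$ and maximizes every $\sigma_i$. Since $|\Delta_i|\le\sigma_i$, identity (1) gives

$$
u_i(\pi^{\max})\ge\tfrac{1+\beta}4\,\sigma_i(\pi^{\max})^2\ge\tfrac{1+\beta}4\,\sigma_i(\pi)^2\ge\tfrac{1+\beta}2\,u_i(\pi).
$$

(ii) Apply Lemma 4 with $\pi'=\pi^{\max}$ and $h=1$.

(iii) Let $v>0$ be a Perron vector, and note that $\beta-\mu\rho=(1-\delta\rho)(\beta+\chi)>0$. Choose the pre-intervention equilibrium $x^0=(\varepsilon v,v)$, which is induced by the positive prices $\mathcal Hx^0$. Set

$$
\tau=\mathbf 1^\top v,\qquad a=\frac{\chi}{1-\beta^2+\chi^2},\qquad b=(1-\delta\rho)\big(1-(\beta+\chi)^2\big)\,a\,v\ge0 .
$$

The vector $x'=\big((\varepsilon+a)v,\ (1-(\beta+\chi)a)v\big)$ satisfies $\mathcal Hx'=\pi^{\max}$. It is positive because $\beta\chi<1-\beta^2$, so it is the equilibrium under $\pi^{\max}$. Not intervening is feasible, so $\mathrm{OPT}\ge W(x^0)$. As $\varepsilon\to0$,

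$$
W(x')/W(x^0)\to1-2\chi a+(1-\beta^2+\chi^2)a^2=\Gamma .
$$

Together with (ii), this proves the claim. ∎

## 10 Proof of Theorem 3

The guarantees in (i) and (ii) follow from Theorem 2, since $\Gamma=1$ when $\kappa=\beta$. Hardness for $\boldsymbol P$ implies hardness for $\boldsymbol P_{\mathrm R}$. By Lemma 2, the welfare of a given policy for $\boldsymbol P$ can be computed by linear programming. It therefore suffices to construct gap reductions. We use two known results.

**Fact A** [15]. *For every $\varepsilon>0$ there is a $k$ for which it is NP-hard to distinguish $k$-uniform hypergraphs on $\nu$ vertices that have a vertex cover of size at most $\varepsilon\nu$ from those in which every vertex cover has size at least $(1-\varepsilon)\nu$.*

The gap proved in [15] is $\frac1{k-1}+\varepsilon$ versus $1-\varepsilon$. It is stated with vertex weights, which are removed by duplicating vertices, as noted there.

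**Fact B** [16, 17]. *For every $\varepsilon>0$ there is a finite label set $\Sigma$ for which the following is NP-hard. The input is a bipartite graph with a map $\psi_e:\Sigma\to\Sigma$ on each edge $e=(u,v)$. A labeling satisfies $e$ if $\psi_e$ maps the label of $u$ to that of $v$. The task is to distinguish the case where some labeling satisfies all edges from the case where none satisfies more than an $\varepsilon$ fraction.*

### 10.1 The case $\kappa<\beta$

**Construction.** Take a hypergraph from Fact A with $m\ge1$ edges. Let $J$ be a large integer constant. The constants in $O(\cdot)$ depend only on $\beta$, $\kappa$ and $k$. Set

$$
H=4\nu mJ^2,\qquad N=H^3,\qquad D=\frac{N^2}{mJ},\qquad \eta=\frac HN,\qquad \theta=\frac1{N+\eta}.
$$

Then $\frac12\le\theta N<1$, $mD\theta^2\le1/J$ and $\eta\le1/J$. Let $\gamma=\frac{1-\beta}{1-\kappa}<1$, $\delta=\gamma\theta$ and $\mu=\kappa\delta$. This gives

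$$
\delta^-=\theta,\qquad \delta^+=q\theta,\qquad\text{where } q=\frac{(1+\kappa)(1-\beta)}{(1-\kappa)(1+\beta)}<1 .
$$

For each vertex, create a *controller* and a clique of $N+1$ agents. The clique consists of one *gate* and $N$ *growers*, and the controller is joined to the gate. For each hyperedge, create $D$ *monitors*, each joined to the $k$ controllers of that hyperedge. Prescribe the pre-intervention efforts $x^0$ and the budgets as follows.

| Agent | $x^{A0}$ | $x^{B0}$ | Budget |
|---|---|---|---|
| grower | $1/N$ | $1$ | $0$ |
| gate | $1/\beta$ | $1/2$ | $0$ |
| controller | $H$ | $H$ | $Z:=4kH/(1-q)$ |
| monitor | $2kH\theta$ | $2kH\theta$ | $0$ |

The pre-intervention prices are $\mathcal Hx^0$. The tolerance is $\tau=\nu(N+H+\frac12)<2\nu N$, which is the initial unsustainable effort of all agents other than monitors. The construction has polynomial size.

**The assumptions hold.** Define $w>0$ to be $1$ on growers and controllers, $1+\eta/2$ on gates, and $k/N$ on monitors. Then $Gw$ equals $N+\eta/2$ on growers, $N+1$ on gates and $k$ on monitors. On controllers it is at most $2+kN/J$. Since $N\eta=H\ge2$, we get $Gw<(N+\eta)w$ for large $J$. Hence $\theta\rho<1$, which is Assumption 1. The positive vector $x^0$ is then the pre-intervention equilibrium, which gives Assumption 3.

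The neighbors of a clique member have total sustainable effort $O(H)$ and total unsustainable effort at most $N+H$. Its prices therefore satisfy

$$
p_i^{A0}\ge\beta-\kappa\gamma-O(\eta),\qquad p_i^{B0}\ge1-\gamma-O(\eta).
$$

Both prices of a controller are at least $(1+\beta)H(1-2k/J)-O(\theta)$. Both prices of a monitor equal $(1+\beta)(2-q)kH\theta$. All prices are thus positive for large $J$.

**The response to an arbitrary admissible policy.** We use equations (5). By Lemma 3, $0\le s\le t$ and $t\ge y$.

*Step 1: clique totals.* Fix a clique with controller $c$, and let $\hat s,\hat t,\hat\lambda$ be the sums of $s,t,\lambda$ over the clique. Each member has $N$ neighbors inside the clique, so summing (5) gives

$$
\eta\hat t+\frac{\hat\lambda}{\theta(1-\beta)}=t_c,\qquad \hat s=\frac{\hat\lambda}{1+\beta}+q\theta(N\hat s+s_c). \tag{6}
$$

Both terms on the left of the first equation are non-negative. Consequently

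$$
\hat t\le\frac{Nt_c}H,\qquad \hat\lambda\le\theta t_c,\qquad \hat s\le\frac{2\theta t_c}{1-q}. \tag{7}
$$

*Step 2: controllers.* Let $\bar t$ be the largest value of $t_c$ over the controllers. By (5), each monitor $j$ satisfies

$$
t_j\le\theta\sum_{c\sim j}t_c\le\theta k\bar t . \tag{8}
$$

A controller is adjacent to one gate and at most $mD$ monitors. Hence (5), (7) and (8) give

$$
t_c\le\frac{y_c}{1-\beta}+\Big(\frac1H+\frac kJ\Big)\bar t .
$$

For large $J$, it follows that $\bar t\le2Z/(1-\beta)=O(H)$, and that $t_c=O(H/J)$ whenever $y_c=0$. By (7), $\hat s=O(\eta)$ in every clique.

Controllers and gates now have $\sigma_i=O(H)$, and monitors have $\sigma_i=O(H\theta)$. Since $u_i\le\sigma_i^2/2$, the total utility of all agents other than growers is

$$
O(\nu H^2+mDH^2\theta^2)=O(\nu N/J). \tag{9}
$$

*Step 3: growers.* Call a gate $g$ *closed* if $x_g^B=0$, and *open* otherwise. By (5), $t_g\le1+s_g$, with equality exactly when the gate is closed.

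By uniqueness of the equilibrium, all growers in one clique have the same efforts. Let $o$ be one of them. Its equation in (5) gives $(1+\eta)t_o\le t_g\le1+O(\eta)$. Hence $x_o^B\ge1-t_o/2>0$, so $\lambda_o=0$ and $(1+\eta)t_o=t_g$. By (1),

$$
u_o=\tfrac14\big[1+\beta+(1-\beta)(1-t_o)^2\big]+O(\eta).
$$

We obtain four conclusions.

- (a) In all cases, $u_o\le\frac12+O(\eta)$.
- (b) If the gate is closed, then $t_o=1+O(\eta)$, so $u_o=\frac{1+\beta}4+O(\eta)$.
- (c) If the gate is open, then $\hat\lambda=0$. By (6), $t_c=\eta\hat t\le\eta(N+1)(1+O(\eta))\le2H$.
- (d) If $y_c=0$, then $t_o\le\hat t/N\le t_c/H=O(1/J)$, so $u_o\ge\frac12-O(1/J)$.

**Completeness.** Let $C$ be a vertex cover. Pay the premium $Z$ to the controllers of $C$ and nothing to the others. Suppose some monitor $j$ has $x_j^B>0$. Then $\lambda_j=0$, and (5) gives

$$
t_j-s_j=\theta\sum_{c\sim j}(t_c-qs_c)\ge\theta(1-q)Z=4kH\theta .
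$$

This forces $x_j^B\le0$, a contradiction. So all monitors have $x_j^B=0$. Since $x^B\le x^{B0}$, the policy is feasible. Taking $C$ to be the set of all vertices shows that every constructed instance is feasible. If $|C|\le\varepsilon\nu$, then (d) gives

$$
\mathrm{OPT}\ge\frac{\nu N}2\big(1-\varepsilon-O(1/J)\big).
$$

**Soundness.** Consider any admissible policy with $X\le J\tau$. Suppose all $k$ gates of some hyperedge are open. By (c) and (8), each of its monitors has $x_j^B\ge2kH\theta-t_j/2\ge kH\theta$. Then

$$
X\ge DH\theta\ge2J\nu N>J\tau,
$$

a contradiction. The vertices with closed gates therefore form a cover. If every cover has size at least $(1-\varepsilon)\nu$, then (a), (b) and (9) give

$$
\phi\le\frac{\nu N}2\Big(\frac{1+\beta}2+\varepsilon+O(1/J)\Big).
$$

Choose $\varepsilon$ small, which fixes $k$. Then choose $J$ large, and at least as large as the permitted violation factor. The ratio of the two bounds is arbitrarily close to $(1+\beta)/2$, which proves (i).

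### 10.2 The case $\kappa>\beta$

**A packing problem.** Fix an integer $k\ge2$, and take an instance of Fact B with $\varepsilon=k^{-3}$ and $m$ edges. An *item* is a pair $(e,a)$, where $e=(u,v)$ is an edge and $a\in\Sigma$. It proposes the label $a$ for $u$ and the label $\psi_e(a)$ for $v$. Two items *conflict* if they propose different labels for a common vertex.

Let $\mathcal F$ consist of the $m$ sets $\{e\}\times\Sigma$ and all sets of $k$ pairwise conflicting items. A *packing* is a vector $w\ge0$, indexed by items, with $\sum_{i\in f}w_i\le1$ for all $f\in\mathcal F$.

If some labeling satisfies all edges, it selects $m$ items, at most one from each member of $\mathcal F$. In the other case, we claim that every packing satisfies

$$
\|w\|^2\le2m/k. \tag{10}
$$

Let $S=\{i:w_i>1/k\}$. The items in $S$ propose fewer than $k$ labels for each vertex, since otherwise a packing constraint would fail. Label each vertex independently and uniformly from its proposed labels, or arbitrarily if it has none. Each item of $S$ agrees with this labeling with probability at least $k^{-2}$. For distinct items of one edge, these events are disjoint, and each implies that the edge is satisfied. Hence $|S|/k^2\le\varepsilon m$, so $|S|\le m/k$. Since $w\le\mathbf 1$ and $\sum_iw_i\le m$, we get $\|w\|^2\le|S|+m/k$, which proves (10).

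**Construction.** Let $G$ be the incidence graph between the items and the members of $\mathcal F$, and let $n$ be its number of nodes. Put

$$
\zeta=\frac\kappa\beta-1>0,\qquad \delta=\frac1{6k(1+\zeta)n^2},\qquad \mu=\kappa\delta,\qquad p^{A0}=p^{B0}=\beta\zeta\delta\,\mathbf 1,\qquad \tau=0 .
$$

The price cap is $1$ for items and $3\zeta\delta$ for members of $\mathcal F$. Assumption 1 holds because $\delta^\pm\le2\delta$ and $\rho\le n$. Assumption 3 holds because $x^{A0}=x^{B0}=M^+p^{A0}>0$.

Write $\tilde x=Mp^A$. By Lemma 2, an admissible policy is feasible exactly when $Fp^A\ge p^{B0}$. By (2), this condition is

$$
p^A\ge\zeta\delta\,(G\tilde x+\mathbf 1). \tag{11}
$$

A feasible policy has $x^A=\tilde x$ and welfare $\frac12\|\tilde x\|^2$.

**Completeness.** Select any set of items with at most one in each member of $\mathcal F$. Set the price to $1$ for selected items, $1/(2n)$ for other items, and $3\zeta\delta$ for members of $\mathcal F$. This policy is admissible. Since $\delta n\le\frac12$, we have $\tilde x\le2\cdot\mathbf 1$, and so $\tilde x_i\le p_i^A+2n\delta$. For $f\in\mathcal F$,

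$$
(G\tilde x)_f\le1+\tfrac12+2n^2\delta\le2,
$$

so (11) holds at $f$. It holds at each item because $\zeta\delta(2n+1)\le1/(2n)$. Selecting no items shows that the instance is always feasible. In the satisfiable case we can select $m$ items, and $\tilde x\ge p^A$ gives $\mathrm{OPT}\ge m/2$.

**Soundness.** For any feasible policy, (11) and the caps give $\sum_{i\in f}\tilde x_i\le2$ for all $f\in\mathcal F$. Hence $\tilde x/2$, restricted to the items, is a packing. Also $\tilde x_f\le(3\zeta+2)\delta\le1/(2kn^2)$. In the second case of Fact B, (10) bounds the welfare by $4m/k+1/k\le5m/k$.

The ratio of the two bounds is at most $10/k$, and $k$ is arbitrary. Multiplying $\tau=0$ by a constant changes nothing. This proves (iii). ∎

## 11 Proof of Theorem 4

**The Lagrangian is supermodular.** Since $\delta^-\ge\delta^+$, the Neumann series give

$$
(1-\beta)M^-\ge(1+\beta)M^+,\qquad M^--M^+\ge\tfrac{2\beta}{1-\beta^2}I .
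$$

So in the solution of $\mathcal Hx=\pi$, the vector $x^A$ is non-decreasing and $x^B$ is non-increasing with respect to $\preceq$. On an interior instance this solution is therefore non-negative for every admissible policy, and it is the equilibrium. It follows that $X$ is affine and strictly decreasing in each coordinate of $(y,z)$, and that

$$
\phi=\tfrac{1+\beta}4\|M^+(p^A+p^B)\|^2+\tfrac{1-\beta}4\|M^-(p^A-p^B)\|^2 .
$$

This function is convex. Its Hessian in $(y,z)$ is $\frac12\begin{pmatrix}Q&R\\R&Q\end{pmatrix}$, where

$$
Q=(1-\beta)(M^-)^2+(1+\beta)(M^+)^2,\qquad R=(1-\beta)(M^-)^2-(1+\beta)(M^+)^2 .
$$

Both matrices are non-negative by the inequalities above, as in [1, Lemma 1].

Parametrize the admissible policies by

$$
y_i=b_i\xi_{i1}+\bar z_i\xi_{i3},\qquad z_i=\bar z_i\xi_{i2},\qquad \xi\in[0,1]^{3n},\qquad \xi_{i3}\le\xi_{i2},
$$

and delete the variables whose coefficients vanish. For uniform pricing, use one variable per cell instead. The domain is a product of intervals and triangles. Its vertices are binary vectors and are closed under entry-wise maximum $\vee$ and minimum $\wedge$.

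For $\omega\ge0$, the convex function $\mathcal L_\omega=\phi-\omega X$ attains its maximum at a vertex. On vertices, it is an affine function plus $\sum_{j<l}c_{jl}\xi_j\xi_l$ with all $c_{jl}\ge0$, so it is supermodular. Writing $\xi_j\xi_l=\xi_j-\xi_j(1-\xi_l)$ turns its maximization into a minimum cut problem [11]. The quadratic terms become arcs $j\to l$ of capacity $c_{jl}$, the linear terms become terminal arcs, and the order constraints become arcs of infinite capacity. The largest source side of a minimum cut gives the largest maximizing vertex, which we call $\xi(\omega)$.

**The chain.** Let $\omega<\omega'$, $\xi=\xi(\omega)$ and $\xi'=\xi(\omega')$. Supermodularity and the monotonicity of $X$ give

$$
\mathcal L_{\omega'}(\xi\vee\xi')-\mathcal L_{\omega'}(\xi')\ \ge\ \mathcal L_{\omega'}(\xi)-\mathcal L_{\omega'}(\xi\wedge\xi')\ \ge\ \mathcal L_\omega(\xi)-\mathcal L_\omega(\xi\wedge\xi')\ \ge\ 0 .
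$$

Hence $\xi\le\xi'$. For large $\omega$ we have $\xi(\omega)=\mathbf 1$, the unique minimizer of $X$.

Start with the pair $\xi(0)$ and $\mathbf 1$. If they coincide, put $L=0$. Given distinct vertices $\xi(\omega_1)\le\xi(\omega_2)$, find the unique $\omega\in[\omega_1,\omega_2]$ at which their Lagrangian values agree, and compute $\xi(\omega)$. If both given vertices maximize $\mathcal L_\omega$, declare them adjacent. Otherwise $\xi(\omega)$ lies strictly between them, so insert it and recurse on the two new pairs.

A chain of binary vectors has at most $3n+1$ members, so this uses $O(n)$ cuts. Each $\omega$ is a ratio of differences of vertex values, so it has polynomial bit length. In the resulting chain, $\pi^{(0)}$ maximizes $\phi$, and any two adjacent policies maximize a common $\mathcal L_\omega$.

**Parts (i) and (ii).** The case $\tau\ge\tau_0$ is immediate. Otherwise, let $\pi^{(\ell-1)}$ and $\pi^{(\ell)}$ both maximize $\mathcal L_\omega$. Every feasible lottery satisfies

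$$
\mathbb E\phi\le\mathbb E\mathcal L_\omega+\omega\tau\le\max\mathcal L_\omega+\omega\tau=(1-h)\phi(\pi^{(\ell-1)})+h\,\phi(\pi^{(\ell)}).
$$

The stated lottery is feasible and attains this bound. It is deterministic when $h\in\{0,1\}$.

**Part (iii).** Both policies are feasible because $X$ is affine. Let $x$ and $x'$ be the equilibria under $\pi^{(\ell-1)}$ and $\pi^{(\ell)}$, and define

$$
f(a)=W(x+a(x'-x))/W(x).
$$

The equilibrium is affine in the policy, so it suffices to show that

$$
\max\{f(h),f(1)\}\ge\sqrt\Gamma\,\big(1-h+hf(1)\big).
$$

This is clear if $f(1)\ge1$. Otherwise the convex quadratic $f$ is minimized at some $a^*>\frac12$. Its minimum value $m$ lies in $[\Gamma,1)$, by Lemma 4, and

$$
f(a)=m+(1-m)(1-a/a^*)^2 .
$$

Put $u=1-h/a^*$, $u_1=1-1/a^*$ and $v=\max\{|u|,|u_1|\}\le1$. Then $\max\{f(h),f(1)\}=m+(1-m)v^2$. Also

$$
1-h+hu_1^2=u-u_1(1-u)\le u+v(1-u)\le2v-v^2,
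$$

so $1-h+hf(1)\le m+(1-m)(2v-v^2)$. The claim now follows from $m\ge\Gamma$ and the identity

$$
m+(1-m)v^2-\sqrt m\,\big[m+(1-m)(2v-v^2)\big]=(1-\sqrt m)\big((1+\sqrt m)v-\sqrt m\big)^2,
$$

whose right side is non-negative. ∎

## 12 Proof of Proposition 5

We reduce from Subset Sum, with positive integers $a_1,\dots,a_m$ and a target $0\le a_0\le\sum_{j\ge1}a_j$. Take $m$ disjoint edges, so that $\rho=1$ and Assumption 1 holds. In pair $j$, one agent has budget $a_j$ and the other has budget $0$. Give both agents the pre-intervention efforts $(A_j,B)$.

Let $\ell^\pm=1/(1-\delta^\pm)$, so that $\ell^->\ell^+$. As long as efforts stay positive, a premium $y_j$ changes the welfare of pair $j$ by

$$
\tfrac12\big[(\ell^++\ell^-)A_j-(\ell^--\ell^+)B\big]y_j+cy_j^2,
$$

where $c=Q_{11}/4>0$. Set

$$
A_j=\frac{(\ell^--\ell^+)B-2(1+ca_j)}{\ell^++\ell^-},
$$

and let $B$ be a sufficiently large constant multiple of $\max_{j\ge1}a_j$. Then every $A_j$ is positive, the prices $\mathcal Hx^0$ are positive, and the instance is interior.

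All entries of $b_\Delta$ are equal and positive. We can therefore choose $\tau\ge0$ so that the tolerance constraint reads $\sum_jy_j\ge a_0$. For a feasible policy, the total change in welfare is

$$
-\sum_jy_j-c\sum_jy_j(a_j-y_j)\le-a_0 .
$$

Equality holds exactly when every $y_j\in\{0,a_j\}$ and $\sum_jy_j=a_0$. The optimal value thus decides the Subset Sum instance. ∎
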